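# A short convergence proof of the reversible primal-dual method for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The reversible primal-dual hybrid gradient method (RPDHG) of Xu adds a triangular correction to the Arrow-Hurwicz step. For a finite-dimensional convex-concave problem with bilinear coupling and at least one saddle point, Xu proved global convergence and an ergodic $\mathcal O(1/t)$ rate, provided that the positive proximal parameters satisfy $rs>\rho(A^TA)/4$ and the relaxation factor lies in $(0,2)$. We give a shorter, self-contained proof of both results, with the same assumptions and the same constant in the ergodic bound. One inequality for the primal-dual gap yields the contraction, identifies the limit and gives the rate. The proof needs no variational inequality reformulation of the problem, no monotone operator theory and no continuity of proximal mappings. Two scalar examples show that the parameter condition and the ergodic constant are sharp.

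**Keywords** Saddle point problem · Primal-dual hybrid gradient method · Primal-dual gap · Global convergence · Convergence rate

## 1 Introduction

The problem studied in this paper is

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\}.\tag{1}$$

Here $A\in\Re^{m\times n}$, the sets $\mathcal X\subset\Re^n$ and $\mathcal Y\subset\Re^m$ are closed and convex, and the functions $\theta_1:\Re^n\to\Re$ and $\theta_2:\Re^m\to\Re$ are convex, hence continuous. A saddle point is assumed to exist.

The Arrow-Hurwicz method [1], known in imaging as the primal-dual hybrid gradient method (PDHG) [15], alternates proximal steps in $x$ and $y$ with parameters $r$ and $s$. It may fail to converge [6]. Convergence can be restored by extrapolation [4] or by a correction step [7]. Xu [13] proposed a particularly simple correction and called the resulting method RPDHG. Under the condition $rs>\rho(A^TA)/4$, where $\rho$ is the spectral radius, Theorems 1 and 2 of [13] give its global convergence and an ergodic $\mathcal O(1/t)$ rate.

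Two kinds of proof are available. The one in [13] converts (1) into a variational inequality (VI). It then derives one estimate for convergence and, following [3], a second one for the rate. The VI route is also used for related corrections in [14]. Alternatively, the convergence theorem is a special case of general results on monotone inclusions by Latafat and Patrinos [9] and Giselsson [5]; see also Bùi and Combettes [2].

Our aim is to prove both theorems directly from the definition of a saddle point. After a linear change of variables, RPDHG moves along the prediction residual, and this residual bounds the primal-dual gap as a subgradient would. Everything follows from this bound and the expansion of one square.

The individual tools are classical. The gap is a form of the Nikaidô-Isoda function [11], the expansion is the usual one for subgradient methods [12], and the final subsequence argument is that of Fejér monotonicity [10]. Chambolle and Pock [4], and recently Kudria, Luo and Luo [8], obtained both contraction and an ergodic rate from one gap estimate for other primal-dual methods. What we add is a more economical proof for RPDHG, which relies on no cited result.

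Section 2 collects three elementary facts, and Section 3 recalls the method. Section 4 proves the two theorems. Section 5 gives the examples and compares the proof with the earlier ones.

## 2 Preliminaries

We write $u=(x,y)$ and $\mathcal U=\mathcal X\times\mathcal Y$, and denote the set of saddle points by $\mathcal U^*$. All vector norms are Euclidean.

### 2.1 The optimality condition for problem (1)

For $v=(x',y')$ and $u=(x,y)$, define the gap

$$G(v,u)=\Phi(x',y)-\Phi(x,y').$$

It is convex and continuous in $v$, and $G(v,u)=-G(u,v)$. For $u^*\in\mathcal U$, the saddle point inequalities $\Phi(x^*,y)\le\Phi(x^*,y^*)\le\Phi(x,y^*)$ say that

$$u^*\in\mathcal U^*\iff G(u^*,u)\le0\quad\forall\,u\in\mathcal U.\tag{2}$$

(For the reverse implication, take $x=x^*$ or $y=y^*$.)

### 2.2 A proximal step

Let $f$ be convex, let $c>0$, and let $p$ minimize $f+\frac c2\|\cdot-a\|^2$ over a convex set $C$. Then

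$$f(p)-f(w)\le c\,(a-p)^T(p-w)\quad\forall\,w\in C.\tag{3}$$

Indeed, comparing $p$ with $p+\tau(w-p)$ for $\tau\in(0,1]$ and using convexity gives

$$0\le\tau\{f(w)-f(p)\}+c\tau(a-p)^T(p-w)+\tfrac c2\tau^2\|w-p\|^2.$$

Divide by $\tau$ and let $\tau\to0$.

### 2.3 The assumption on the parameters

As in [13], we set $Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix}$ and assume

$$r>0,\qquad s>0,\qquad rs>\rho(A^TA)/4,\qquad\gamma\in(0,2).\tag{4}$$

Then $Q$ is invertible and $\kappa:=\sqrt{\rho(A^TA)/(4rs)}<1$. Since $|y^TAx|\le2\kappa\sqrt{rs}\,\|x\|\|y\|\le\kappa(r\|x\|^2+s\|y\|^2)$, we have

$$u^TQu=r\|x\|^2+y^TAx+s\|y\|^2\ge\lambda\|u\|^2,\qquad\lambda:=(1-\kappa)\min\{r,s\}>0.\tag{5}$$

## 3 Algorithm

Starting from any $u^0\in\Re^{n+m}$, RPDHG repeats the following two steps.

**Prediction step.** Compute $\tilde u^k=(\tilde x^k,\tilde y^k)\in\mathcal U$ by

$$\begin{cases}\tilde x^k=\arg\min\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\mid x\in\mathcal X\},\\[2pt]\tilde y^k=\arg\max\{\Phi(\tilde x^k,y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\}.\end{cases}\tag{6}$$

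**Correction step.** With the residual $e^k=(e_x^k,e_y^k):=u^k-\tilde u^k$, set

$$u^{k+1}=u^k-\gamma\alpha_kQ^{-T}e^k,\qquad\alpha_k=\frac{(e^k)^TQe^k}{\|e^k\|^2}.\tag{7}$$

This $\alpha_k$ is the step size $\alpha_k^*$ of [13]. If $e^k=0$, we put $\alpha_k=\lambda$, so that this case needs no separate treatment. By (5), $\alpha_k\ge\lambda$ for all $k$.

## 4 Convergence

For a test point $u\in\mathcal U$, put $z^k=Q^T(u^k-u)$. The correction (7) becomes

$$z^{k+1}=z^k-\gamma\alpha_ke^k.\tag{8}$$

### 4.1 Global convergence

**Lemma 1** *Under* (4)*, the iterates* (6)-(7) *satisfy, for every $u\in\mathcal U$ and $k\ge0$,*

$$G(\tilde u^k,u)+\alpha_k\|e^k\|^2\le(e^k)^Tz^k.\tag{9}$$

*Proof* Split the gap using the form of $\Phi$ in (1), and apply (3) to the two subproblems in (6):

$$\begin{aligned}G(\tilde u^k,u)&=\{\Phi(\tilde x^k,y^k)-\Phi(x,y^k)\}+(e_y^k)^TA(\tilde x^k-x)+\{\Phi(\tilde x^k,y)-\Phi(\tilde x^k,\tilde y^k)\}\\&\le r(e_x^k)^T(\tilde x^k-x)+(e_y^k)^TA(\tilde x^k-x)+s(e_y^k)^T(\tilde y^k-y)\\&=(e^k)^TQ^T(\tilde u^k-u)\\&=(e^k)^Tz^k-\alpha_k\|e^k\|^2.\end{aligned}$$

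The last equality uses $\tilde u^k=u^k-e^k$ and the definition of $\alpha_k$. □

Squaring (8) and inserting (9), we get

$$\begin{aligned}\|z^k\|^2-\|z^{k+1}\|^2&=2\gamma\alpha_k(e^k)^Tz^k-\gamma^2\alpha_k^2\|e^k\|^2\\&\ge2\gamma\alpha_kG(\tilde u^k,u)+\gamma(2-\gamma)\alpha_k^2\|e^k\|^2.\end{aligned}\tag{10}$$

**Theorem 1** *Suppose that* (1) *has a saddle point and* (4) *holds. Then, for any $u^0$, the sequences $\{u^k\}$ and $\{\tilde u^k\}$ generated by* (6)-(7) *converge to the same point $u^\infty\in\mathcal U^*$.*

*Proof* Let $u^*\in\mathcal U^*$. By (2), $G(\tilde u^k,u^*)=-G(u^*,\tilde u^k)\ge0$. So (10) shows that $\|Q^T(u^k-u^*)\|^2$ decreases by at least $\gamma(2-\gamma)\lambda^2\|e^k\|^2$ at step $k$. Hence $\{u^k\}$ is bounded and $e^k\to0$.

Choose a subsequence $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$, so $u^\infty\in\mathcal U$. For each fixed $u\in\mathcal U$, the sequence $\{z^k\}$ is bounded, and (9) gives

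$$G(u^\infty,u)=\lim_{j\to\infty}G(\tilde u^{k_j},u)\le\lim_{j\to\infty}(e^{k_j})^Tz^{k_j}=0.$$

Thus $u^\infty\in\mathcal U^*$, and we may take $u^*=u^\infty$ above. The sequence $\|Q^T(u^k-u^\infty)\|$ is then nonincreasing and has a subsequence tending to zero. Therefore $u^k\to u^\infty$ and $\tilde u^k=u^k-e^k\to u^\infty$. □

### 4.2 Convergence rate

In [13], accuracy is measured by $\theta(v)-\theta(u)+(v-u)^TF(u)$, where $\theta(u)=\theta_1(x)+\theta_2(y)$ and $F(u)=(-A^Ty,Ax)$. This quantity equals $G(v,u)$, because $(v-u)^TF(u)=(y')^TAx-y^TAx'$. Hence (11) below is exactly the bound of [13, Theorem 2], and (12) is the resulting rate in the sense used there.

**Theorem 2** *Under the assumptions of Theorem 1, define, for each integer $t\ge0$,*

$$\Upsilon_t=\sum_{k=0}^t\alpha_k,\qquad\tilde u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k\tilde u^k\in\mathcal U.$$

*Then*

$$G(\tilde u_t,u)\le\frac{\|Q^T(u^0-u)\|^2}{2\gamma\Upsilon_t}\quad\forall\,u\in\mathcal U.\tag{11}$$

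*Moreover, $R:=\sup_k\|\tilde u^k-u^0\|$ is finite, and*

$$\sup\big\{G(\tilde u_t,u)\mid u\in\mathcal U,\ \|u-\tilde u_t\|\le1\big\}\le\frac{\|Q\|^2(1+R)^2}{2\gamma\lambda(t+1)}.\tag{12}$$

*Proof* By the convexity of $G(\cdot,u)$ and by summing (10),

$$2\gamma\Upsilon_tG(\tilde u_t,u)\le\sum_{k=0}^t2\gamma\alpha_kG(\tilde u^k,u)\le\|z^0\|^2,$$

which is (11). The number $R$ is finite because $\{\tilde u^k\}$ converges. Now (12) follows from $\|\tilde u_t-u^0\|\le R$ and $\Upsilon_t\ge\lambda(t+1)$. □

## 5 Examples and comparison

### 5.1 Two scalar examples

The following examples, both with $m=n=1$, show that the short argument gives sharp constants.

*The condition on $rs$.* Let $\mathcal X=\mathcal Y=\Re$, $\theta_1=\theta_2=0$ and $A=a$, where $r,s>0$ and $rs\le a^2/4$. The only saddle point is the origin. By (6),

$$e^0=\Big(-\frac ar y^0,\ \frac as\big(x^0+\frac ar y^0\big)\Big),$$

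which is an invertible linear function of $u^0$. The form $e^TQe=re_x^2+ae_xe_y+se_y^2$ has nonnegative discriminant, so it vanishes at some $e\ne0$. Choose $u^0\ne0$ with $e^0=e$. Then $\alpha_0=0$, and the method stays at $u^0$ forever.

*The constant in* (11). Let $\mathcal X=[0,\infty)$, $\mathcal Y=\{0\}$, $A=0$, $\theta_1(x)=x$ and $\theta_2=0$. Given $t$, start from $u^0=((1+\gamma t)/r,\,0)$. By induction, for $0\le k\le t$,

$$e^k=(1/r,0),\qquad\alpha_k=r,\qquad\tilde x^k=\gamma(t-k)/r.$$

At $u=0$, the left side of (11) is $\gamma t/(2r)$ and the right side is $(1+\gamma t)^2/(2\gamma r(t+1))$. Their ratio tends to $1$ as $t\to\infty$. So the right side of (11) cannot be multiplied by any fixed factor less than one.

### 5.2 Comparison

*The VI proof.* The argument in [13] first rewrites both the problem and the prediction step as VIs. It uses the skew-symmetry of $F$ to obtain a contraction estimate at solutions (its Lemma 2). For arbitrary test points it starts again, with a four-point identity and a second expansion of squares (its Lemma 3). That second estimate is equivalent to (10), which here takes two lines from Lemma 1 and contains the first. The VI reformulation, the operator $F$, the four-point identity and the separate contraction estimate are all removed.

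*The operator proofs.* Let $T=\partial(\theta+\iota_{\mathcal U})+F$, where $\iota_{\mathcal U}$ is the indicator function of $\mathcal U$. Then (6) reads $\tilde u^k=(Q+T)^{-1}Qu^k$, and (7) is a relaxed projection onto a half-space in the metric $QQ^T$. Theorem 1 therefore follows from [9, Theorem 3.1] or [5, Theorem 2], in the numbering of the arXiv versions. These results are much more general. Their proofs use the maximality of a sum of monotone operators and the closedness of its graph, and they do not give (11). Here the limit is identified by letting $e^k\to0$ in (9).

*Gap proofs for other methods.* The proofs in [4,8] are the closest in spirit, although they concern different iterations. They identify the limit as a fixed point of the iteration map. This requires the continuity of the proximal mappings and the fact that fixed points are saddle points. Neither step is needed here, since Lemma 1 also identifies the limit.

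## 6 Conclusions

For problem (1) with a saddle point and parameters satisfying (4), both convergence theorems for RPDHG follow from the single inequality (9). Testing it at a saddle point gives the contraction, passing to the limit shows that cluster points are saddle points, and summing the resulting estimate (10) gives the ergodic rate with a sharp constant.
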